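# Dynamic Sensing without a Data Model: Optimal Allocation at the Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier that pays for the precision of its inputs should spend more on some samples than on others. Richman and Mannor (2015) found the best division of an average budget when the data distribution is known and the error is convex in the resource. We show that the error of this allocation can be approached without knowing the distribution, without training data or labels, and without ever exceeding the budget. For a linear classifier with Gaussian noise, the minimax expected number of additional errors on $T$ samples, over all distributions on the feature domain, is
$$\Theta\big(\sqrt{T\log T\log\log T}\big).$$
The same upper bound holds in general smooth models with curvature, provided the marginal value of the resource is bounded away from zero. When no convexity is assumed, the bound becomes $T^{2/3}(\log T\log\log T)^{1/3}$, and this is also tight.

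## 1. Introduction

The features given to a classifier are measurements, and better measurements cost more power, time or bandwidth. When only the total cost is limited, a system can look at each sample coarsely and then decide how precisely to measure it. Richman and Mannor (2015) called this dynamic sensing. Their main theorem says that the best allocation equalizes the marginal reduction in error over all samples that receive any resource. It rests on three idealizations:

- The data distribution is known. The marginal reduction is a posterior expectation, so the rule cannot be evaluated otherwise. Their generalization bound still takes this expectation as given, and their experiments approximate it by ignoring the prior.
- The error is strictly convex in the resource.
- The budget has to hold only in expectation.

The first is the hardest to remove. Noiseless training data would consume an infinite amount of the resource being saved, and the system never sees its own mistakes. Moreover, the error has a kink at the decision boundary, which cheap measurements blur.

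This paper removes all three idealizations, under regularity conditions on the known parts of the model. We give a policy that pays for its learning out of the sensing budget and competes with every measurable allocation. For the Gaussian example of Richman and Mannor, its guarantee holds uniformly over all distributions. We then prove lower bounds that match the upper bounds up to constants, including the iterated logarithm.

**Related works** Lagrangian solutions of nonconvex allocation problems with a known distribution go back to Aumann and Perles (1965). Wei (2014) treats a nonconvex sensing problem with known priors, and Richman and Mannor (2016) divide the resource among features. Zhai et al. (2026) learn a Lagrangian allocation of test-time compute by imitation, from a precomputed table of accuracies. We do not claim the Lagrangian form of the rule as new.

In online allocation, Balseiro et al. (2023) obtain regret $O(\sqrt T)$ under a hard budget when each loss function is revealed before the decision. We adapt their price update and its analysis. Contextual bandits with knapsacks (Badanidiyuru et al., 2014) observe the loss after the decision. Unsupervised sensor selection (Hanawal et al., 2017; Verma et al., 2020) observes no loss, but concerns finitely many sensors under a dominance condition. Here the loss is never observed, and the posterior loss depends on the unknown prior, as in empirical Bayes (Robbins, 1956). Our lower bound shows that $O(\sqrt T)$ is then impossible.

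Our estimate of the prior uses antithetic multilevel Monte Carlo (Giles, 2008; Giles and Szpruch, 2014), applied to nested expectations with a kink by Giles and Goda (2019). For one nonsmooth nesting, the standard multilevel cost is $O(\epsilon^{-2}\log^2(1/\epsilon))$; see Şen et al. (2026). In our analysis that cost would give regret $\sqrt T\log T$. Optimal rates for scalar nested expectations are the subject of recent preprints (Dewasurendra, 2026a,b; arXiv:2612.50848). We have not compared our estimator with theirs and claim no priority for the scalar estimation rate. Our claims concern the allocation theorems.

Moment matching at the kink of $|x|$ comes from Lepski et al. (1999) and Cai and Low (2011). The idea that a curved constraint yields fast rates appears in Huang et al. (2017).

Section 2 sets up the model, Section 3 proves the upper bounds, Section 4 proves the lower bounds, and Section 5 lists open questions. The paper is theoretical and reports no experiments.

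## 2. Model Formulation

A sample $X$ has distribution $p$ on a compact set $\chi\subset\mathbb R^d$. Its free coarse measurement $Z$ has density $k(z|X)$ with respect to a measure $\mu$. Spending $r>0$ returns $X+\delta(r)$, where the disturbance is independent of everything else given $r$. Spending $0$ returns nothing. The resulting error is $G(X,r)$, where $G:\chi\times[0,\infty)\to[0,1]$ is continuous. The *model* consists of $\chi$, $k$, $G$, the laws of $\delta(r)$ and a budget $\beta>0$. The model is known and $p$ is not.

A *rule* is a possibly randomized map $z\mapsto r(z)\ge0$ with finite mean. Put $L_p(r)=\mathbb E\,G(X,r(Z))$ and $B_p(r)=\mathbb E\,r(Z)$. The benchmark is
$$V_p=\inf\{L_p(r):B_p(r)\le\beta\}.\tag{1}$$
This is the problem of Richman and Mannor, since randomization does not help under their convexity assumption.

The value (1) is convex and nonincreasing in $\beta$. Hence there is a number $\lambda_p\ge0$ with
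$$L_p(r)+\lambda_p(B_p(r)-\beta)\ge V_p\quad\text{for every rule }r.\tag{2}$$
We take the largest such number and call it the *price* of the resource. For $\lambda_*>0$ let $\mathcal P(\lambda_*)=\{p:\lambda_p\ge\lambda_*\}$. Applying (2) to $r+1$, with $r$ nearly optimal in (1), gives
$$\lambda_p\ge\inf\{L_p(r)-L_p(r+1):B_p(r)\le\beta\}.\tag{3}$$
Richman and Mannor assume that $g=-\partial G/\partial r$ is positive and continuous. A feasible rule has $r\le2\beta$ with probability at least $1/2$. Under their assumption, (3) therefore puts *every* distribution in $\mathcal P(\lambda_*)$, with $\lambda_*=\frac12\min_{\chi\times[0,2\beta+1]}g$.

A *policy* processes $T$ independent samples. In round $t$ it sees $Z_t$, chooses $r_t$ using the past and its own randomness, and sees $X_t+\delta(r_t)$. It is *admissible* if $\sum_t r_t\le\beta T$ always. Its regret is
$$\mathrm{Reg}(p)=\mathbb E\sum_{t=1}^TG(X_t,r_t)-TV_p.$$
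Conditionally on the past, a policy applies a rule. So (2) gives, for every admissible policy,
$$\mathrm{Reg}(p)\ge\lambda_p\,\mathbb E\Big[\beta T-\sum_t r_t\Big]\ge0.\tag{4}$$

Let $s:\mathbb R^d\to\mathbb R$ be the classifier's score, with bounded continuous first and second derivatives, and put $\iota(x)=(x,|s(x)|)$. Write $\|\cdot\|$ for the $C^{d+3}$ norm on a fixed open ball of $\mathbb R^{d+1}$ containing $\iota(\chi)$. We make two assumptions.

**(A1)** For some $c_0>0$ and all $r\ge1$, $\ \mathbb E\exp(c_0r|\delta(r)|^2)\le2$.

**(A2)** $G(x,r)=\Gamma_r(\iota(x))$, where $\sup_{r\le R}\|\Gamma_r\|<\infty$ for every $R$. Each $k(z|\cdot)$ extends to a function on the ball that ignores the last coordinate, and $\bar k(z)=\|k(z|\cdot)\|$ is $\mu$-integrable.

Thus the error is smooth in $x$ apart from a kink at the decision boundary. It need not be convex or monotone in $r$. The faster rate needs a curvature condition, in which $\underline k(z)=\min_{x\in\chi}k(z|x)$.

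**(C)** $\int\bar k^2/\underline k\,d\mu<\infty$, and the following holds for $\alpha=1$ or for $\alpha=2$. For all $U,\lambda>0$, the map $u\mapsto G(x,u^\alpha)+\lambda u^\alpha$ is strongly convex on $[0,U]$, uniformly in $x\in\chi$, and $u\mapsto\Gamma_{u^\alpha}$ is Lipschitz on $[0,U]$ in $\|\cdot\|$.

With $\alpha=1$, the convexity requirement holds whenever $\partial g/\partial r$ is negative and continuous.

**An example** Let $s(x)=w^\top x+w_0$ with $|w|=1$, let $\delta(r)\sim N(0,I/r)$, and let $Z\sim N(X,\sigma^2I)$ with $\sigma>0$. The probability that the disturbance changes the sign of the score is
$$G(x,r)=\Phi(-|s(x)|\sqrt r),$$
where $\Phi$ and $\phi$ are the standard normal distribution function and density. This is the running example of Richman and Mannor. For some constant $K$,
$$e^{-K(1+|z|)}k(z|0)\le\underline k(z)\le\bar k(z)\le e^{K(1+|z|)}k(z|0),$$
so every power of $\bar k/\underline k$ is integrable against $\bar k$. Also, $\Phi(-|s|u)$ is convex in $u\ge0$. Hence (A1), (A2) and (C) hold with $\alpha=2$. Here $g$ vanishes on the decision boundary, so $\lambda_p$ can be arbitrarily small.

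Below, $K$ and $c$ are positive constants that may change between lines. They depend only on the model, and on $\lambda_*$ where it appears. We write $[y]$ for the unit mass at $y$, $\nu(\Psi)=\int\Psi\,d\nu$, $D(C)=\log C\log\log C$ and $D=D(T)$.

## 3. Learning the Optimal Resource Allocation

For a distribution $q$ and a price $\lambda>0$, define
$$H_q(z,r)=\int\big(G(x,r)+\lambda r\big)k(z|x)\,q(dx),\qquad r_{q,\lambda}(z)=\min\ \operatorname*{argmin}_{r\ge0}H_q(z,r).\tag{5}$$
Since $0\le G\le1$, this minimizer exists and is at most $1/\lambda$. Under the hypotheses of Richman and Mannor, $r_{p,\lambda_p}$ is their optimal rule. Our policy runs (5) with an estimated prior and a moving price.

**Theorem 1.** Assume (A1) and (A2), and let $T$ be large enough. In each case below there is an admissible policy, not depending on $p$, with the stated regret.

**(a)** $\mathrm{Reg}(p)\le KT^{2/3}(\log T\log\log T)^{1/3}$ for all $p\in\mathcal P(\lambda_*)$.

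**(b)** If (C) holds, $\mathrm{Reg}(p)\le K\sqrt{T\log T\log\log T}$ for all $p\in\mathcal P(\lambda_*)$.

**(c)** In the example, $\mathrm{Reg}(p)\le K\sqrt{T\log T\log\log T}$ for every distribution $p$ on $\chi$.

*Proof.* Part 1 estimates $p$ from paid measurements. Part 2 bounds the effect of a wrong prior on (5). Part 3 enforces the budget and proves (a) and (b). Part 4 returns to the example and proves (c).

**Part 1** Identify each distribution on $\chi$ with its image under $\iota$. For finite signed measures on $\mathbb R^{d+1}$, define the Hilbert norm
$$\|\nu\|_*^2=\int\big|\nu(e^{i\omega\cdot})\big|^2(1+|\omega|^2)^{-(d+3)}\,d\omega.$$
Multiply a function $\Psi$ by a fixed smooth cutoff that is supported in the ball and equals 1 on $\iota(\chi)$. Fourier inversion and the Cauchy–Schwarz inequality then give
$$|p(\Psi)-q(\Psi)|\le K\|\Psi\|\,\|p-q\|_*\tag{6}$$
for distributions $p,q$ on $\chi$.

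For every large $C$, we construct a signed measure $\nu$ from at most $C$ rounds and $C$ resources such that, for every $p$,
$$\mathbb E\|\nu-p\|_*^2\le K\,D(C)/C.\tag{7}$$

Let $S=K_0\log\log C$, with the constant $K_0\ge1$ chosen below. Let $m$ be the largest integer with $(m+1)S4^m\le C$. For $0\le j\le m$ put
$$\rho_j=S4^j,\qquad n_j=\Big\lfloor\frac{C}{(m+1)\rho_j}\Big\rfloor\ge1,\qquad \iota_j(y)=\big(y,\ |s(y)|\,\mathbf 1\{|s(y)|>2^{-j}\}\big).$$
At level $j$, spend $\rho_j$ on each of $n_j$ fresh samples, ignoring their coarse measurements. This uses at most $C$ resources and $C$ rounds in total.

Let $\eta_j$ denote the difference of two independent copies of $\delta(\rho_j)$. By adding simulated noise, turn each level-$j$ measurement into
$$Y=X+\eta_j+\eta_{j+1}+\dots+\eta_m,$$
with independent summands. At level 0 form $M_0=[\iota_0(Y)]$. At level $j\ge1$ simulate an independent copy $\zeta$ of $\eta_{j-1}$ and form
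$$M_j=[\iota_j(Y)]-\tfrac12[\iota_{j-1}(Y+\zeta)]-\tfrac12[\iota_{j-1}(Y-\zeta)].$$
Let $\nu$ be the sum over $j$ of the averages of the $n_j$ copies of $M_j$.

Fix $\Psi:\mathbb R^{d+1}\to\mathbb C$ whose derivatives of orders 0, 1 and 2 are bounded by 1. Put $\xi=|Y-X|+|\zeta|$, with $\zeta=0$ at level 0. By (A1) and the triangle inequality for the sub-Gaussian norm, $\mathbb E\exp(c\rho_j\xi^2)\le2$ at level $j$, where $c$ does not depend on $K_0$.

*Bias.* Since $\zeta$ is symmetric, both $Y+\zeta$ and $Y-\zeta$ have the law of the variable $Y$ of level $j-1$. The expectations telescope, leaving $\mathbb E\nu(\Psi)=\mathbb E\Psi(\iota_m(Y))$ with $Y$ of level $m$. The bias is therefore at most $K2^{-m}$. By maximality of $m$, its square is at most $K(m+2)S/C\le KD(C)/C$.

*Variance.* Let $j\ge1$. We always have $|M_j(\Psi)|\le K(\xi+2^{-j})$. The event
$$\mathcal E=\{\mathrm{Lip}(s)\,\xi\le2^{-j-1}\}$$
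fails with probability at most $2e^{-cS}$. Choose $K_0$ so that this is at most $2/\log^2C$. On $\mathcal E$ there are two cases in which $M_j(\Psi)$ is much smaller.

- If $|s(X)|\le2^{-j-1}$, then $|s|\le2^{-j}$ at all three points $Y$ and $Y\pm\zeta$. So $M_j(\Psi)$ is a second difference of $y\mapsto\Psi(y,0)$.
- If $|s(X)|>2^{-j+2}$, then at all three points $s$ has the sign of $s(X)$ and $|s|>2^{-j+1}$. So $M_j(\Psi)$ is a second difference of $y\mapsto\Psi(y,\pm s(y))$, with a fixed sign.

In both cases $|M_j(\Psi)|\le K\xi^2$. Put $\pi_j=\mathbb P(2^{-j-1}<|s(X)|\le2^{-j+2})$. Using the Cauchy–Schwarz inequality on $\mathcal E^c$, we obtain
$$\mathbb E|M_j(\Psi)|^2\le K\big(\rho_j^{-2}+4^{-j}\pi_j+4^{-j}/\log C\big).\tag{8}$$
Each value of $|s(X)|$ is counted at no more than three levels, so $\sum_j\pi_j\le3$ for every $p$. Hence
$$\mathrm{Var}\,\nu(\Psi)\le\frac{K(m+1)}{C}\Big(S+\sum_{j=1}^m\big(\rho_j^{-1}+S\pi_j+S/\log C\big)\Big)\le\frac{KD(C)}{C}.$$
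Apply both bounds to $\Psi(y)=e^{i\omega\cdot y}/(1+|\omega|^2)$ and integrate over $\omega$. This proves (7), because $(1+|\omega|^2)^{-(d+1)}$ is integrable on $\mathbb R^{d+1}$.

Finally, let $\mathcal Q$ be a nonempty, convex, weakly closed set of distributions on $\chi$. It is compact in $\|\cdot\|_*$ by dominated convergence. The estimate $q$ is the projection of $\nu$ onto $\mathcal Q$. If $p\in\mathcal Q$, then $\|q-p\|_*\le\|\nu-p\|_*$, so (7) holds for $q$ too. Unless stated otherwise, $\mathcal Q$ contains all distributions.

**Part 2** Put $\epsilon=\|q-p\|_*$ and
$$\Delta(q,\lambda)=\int\Delta_z\,\mu(dz),\qquad \Delta_z=H_p(z,r_{q,\lambda}(z))-H_p(z,r_{p,\lambda}(z)).$$
The rule $r_{p,\lambda}$ minimizes $L_p+\lambda B_p$, and this minimum is at most $V_p+\lambda\beta$. Therefore
$$L_p(r_{q,\lambda})+\lambda\big(B_p(r_{q,\lambda})-\beta\big)\le V_p+\Delta(q,\lambda).\tag{9}$$
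Since $r_{q,\lambda}(z)$ minimizes $H_q(z,\cdot)$,
$$\Delta_z\le(H_p-H_q)(z,r_{q,\lambda}(z))-(H_p-H_q)(z,r_{p,\lambda}(z)).\tag{10}$$
Let $\lambda\in[\lambda_*/2,1/\beta]$. Both minimizers are at most $2/\lambda_*$, so (6) and (10) give $\Delta_z\le K\bar k(z)\epsilon$. Thus $\Delta(q,\lambda)\le K\epsilon$.

For a second-order bound, write the two minimizers as $u_q^\alpha$ and $u_p^\alpha$. Suppose that $u_q,u_p\in[0,U]$ and that on this interval:

- $G(x,u^\alpha)+\lambda u^\alpha-au^2$ is convex for every $x\in\chi$, where $a>0$;
- $u\mapsto\Gamma_{u^\alpha}+\lambda u^\alpha$ is $b$-Lipschitz in $\|\cdot\|$.

Strong convexity on one side, and (6) and (10) on the other, give
$$a\,\underline k(z)(u_q-u_p)^2\le\Delta_z\le Kb\,\bar k(z)\,\epsilon\,|u_q-u_p|.$$
Eliminating $|u_q-u_p|$ yields
$$\Delta_z\le K\,\frac{b^2\,\bar k(z)^2}{a\,\underline k(z)}\,\epsilon^2.\tag{11}$$
Under (C), one choice of $U,a,b$ serves all $\lambda\in[\lambda_*/2,1/\beta]$. Hence $\Delta(q,\lambda)\le K\epsilon^2$ on that range.

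**Part 3** Suppose a learning stage stays within the budget, ends at a stopping time $n$, and outputs a distribution $q$ and a floor $\underline\lambda\in(0,1/\beta]$. Put $I=[\underline\lambda,1/\beta]$ and $\lambda_{n+1}=\underline\lambda$. In round $t>n$, *request* $\hat r_t=r_{q,\lambda_t}(Z_t)$ and update
$$\lambda_{t+1}=\mathrm{Proj}_I\big(\lambda_t+(\hat r_t-\beta)/\sqrt T\big).$$
Requests are granted until one exceeds the remaining budget. From that round on, nothing is spent. The policy is therefore admissible. Let $N$ be the round of the refusal, or $T$ if there is none.

Put $\Omega=\sup_rL_p(r)-V_p\le1$. Let $C$ be a number, and let $\mathcal A$ be an event, determined by the learning stage, on which:

- the stage used at most $C$ rounds and $C$ resources;
- $2\underline\lambda\le\lambda_p$;
- for every $\lambda\in I$, the second moment of $r_{q,\lambda}(Z)$ under $p$ is at most $K$.

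With $\bar\Delta=\sup_{\lambda\in I}\Delta(q,\lambda)$, we claim that
$$\mathrm{Reg}(p)\le K\Big(\sqrt T+\Omega C+T\,\mathbb E[\bar\Delta\mathbf 1_{\mathcal A}]+\Omega T\,\mathbb P(\mathcal A^c)\Big).\tag{12}$$

Whether $\mathcal A$ holds and $n<t\le N$ is determined before round $t$. In such rounds apply (9). In all other rounds the conditional expected error is at most $V_p+\Omega$. The refused request adds at most 1. Thus
$$\mathrm{Reg}(p)\le1+\Omega T\,\mathbb P(\mathcal A^c)+\mathbb E\big[(T\bar\Delta+J)\mathbf 1_{\mathcal A}\big],$$
where
$$J=\Omega(n+T-N)+\sum_{n<t\le N}\lambda_t(\beta-\hat r_t).$$
As in online gradient descent (Zinkevich, 2003), for every $\lambda\in I$,
$$(\lambda_{t+1}-\lambda)^2\le(\lambda_t-\lambda)^2-\frac2{\sqrt T}(\lambda_t-\lambda)(\beta-\hat r_t)+\frac{(\beta-\hat r_t)^2}{T}.$$
Summing over $n<t\le N$ gives
$$\sum\lambda_t(\beta-\hat r_t)\le\lambda\sum(\beta-\hat r_t)+Q,\qquad Q=\frac{\sqrt T}{2\beta^2}+\frac1{2\sqrt T}\sum(\beta-\hat r_t)^2.$$
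The second moment condition gives $\mathbb E[Q\mathbf 1_{\mathcal A}]\le K\sqrt T$. Inequality (2) with $r=0$ gives $\lambda_p\le\Omega/\beta$, so $\Omega/\beta\in I$ on $\mathcal A$. Let $R\ge0$ be the budget left at the end. On $\mathcal A$ there are two cases.

- If a request was refused, then $\sum\hat r_t>\beta T-C$, so $\sum(\beta-\hat r_t)\le C-\beta(n+T-N)$. Taking $\lambda=\Omega/\beta$ gives $J\le\Omega C/\beta+Q$.
- Otherwise $N=T$ and $\sum(\beta-\hat r_t)\le R+C$. Taking $\lambda=\underline\lambda$ gives $J\le\Omega C+\Omega C/\beta+\lambda_pR/2+Q$.

By (4), $\mathbb E[\lambda_pR/2]\le\mathrm{Reg}(p)/2$. Moving this term to the left proves (12).

For (a) and (b), we may assume that $\mathcal P(\lambda_*)$ is nonempty, so $\lambda_*\le1/\beta$. The learning stage is one run of Part 1, with $\underline\lambda=\lambda_*/2$, and $\mathcal A$ is the sure event.

In case (a), Part 2 and (7) bound the regret by $K(\sqrt T+C+T\sqrt{D/C})$. Take $C=T^{2/3}D^{1/3}$. In case (b), they bound it by $K(\sqrt T+C+TD/C)$. Take $C=\sqrt{TD}$. Both choices fit within the horizon and the budget for large $T$.

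**Part 4** In the example, a small price weakens the curvature but also makes learning cheaper. We show that these effects cancel.

Put $\kappa(q)=\int|s|\,dq$, $\kappa=\kappa(p)$ and $\kappa_0=\max_\chi|s|$. If $\kappa_0=0$ the regret is zero, so assume $\kappa_0>0$. We first show that
$$\Omega\le K\kappa,\qquad\lambda_p\ge c_1\kappa\tag{13}$$
for a constant $c_1\in(0,1/(\beta\kappa_0)]$.

Let $r$ be feasible in (1). Then $\int\underline k(z)\,\mathbb E\,r(z)\,dz\le\beta$, where the expectation is over the rule's randomization. By the Cauchy–Schwarz inequality,
$$\tfrac12-L_p(r)\le\mathbb E\big[|s(X)|\sqrt{r(Z)}\big]\le\kappa\int\bar k(z)\,\mathbb E\sqrt{r(z)}\,dz\le\kappa\Big(\beta\int\bar k^2/\underline k\Big)^{1/2}.$$
Since $G\le1/2$, the first bound follows.

For the second, let $r_0=2\beta/\int\underline k$. The function $G$ is nonincreasing in $r$, and $G(x,r)-G(x,r+1)\ge c|s(x)|$ for $r\le r_0$. By Markov's inequality,
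$$L_p(r)-L_p(r+1)\ge c\kappa\int\underline k(z)\,\mathbb P(r(z)\le r_0)\,dz\ge\frac{c\kappa}2\int\underline k.$$
Now apply (3).

Next suppose $\lambda\le1/\beta$ and $\kappa(p),\kappa(q)\le16\lambda/c_1$. If $r_{q,\lambda}(z)=u^2>0$, then
$$2\lambda u\int k(z|x)\,q(dx)=\int|s(x)|\,\phi(|s(x)|u)\,k(z|x)\,q(dx).\tag{14}$$
Hence $u\le U(z):=K\bar k(z)/\underline k(z)$, and the same holds for $p$. Apply (11) on $[0,U(z)]$ with $a=\lambda$ and $b=K(1+U(z))^{d+3}$. All the resulting integrals are finite, so
$$\Delta(q,\lambda)\le K\epsilon^2/\lambda,\qquad\mathbb E\,r_{q,\lambda}(Z)^2\le K.\tag{15}$$

We now define the learning stage. Put $\Lambda=\sqrt{TD}$, $\kappa_i=2^{-i}\kappa_0$ and $C_i=\Lambda/\kappa_i$.

1. For $i=0,1,\dots$, run Part 1 with budget $C_i$ to obtain $q_i$. Stop at the first $i$ with $\kappa(q_i)\ge\kappa_i$.
2. For that $i$, run Part 1 again on fresh samples, with budget $C_i$ and $\mathcal Q=\{q:\kappa(q)\le4\kappa_i\}$. Output the resulting $q$ and $\underline\lambda=c_1\kappa_i/4$.

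If a run would exceed the horizon or the budget, or if $\mathcal Q$ is empty, spend nothing from then on.

If $\kappa\le12\Lambda/(T\min\{1,\beta\})$, then $\mathrm{Reg}(p)\le T\Omega\le K\Lambda$ by (13). Otherwise let $i^*$ be the first index with $\kappa_{i^*}\le\kappa/2$, so that $\kappa_{i^*}>\kappa/4$. The runs up to $i^*$, together with step 2, use at most
$$3C_{i^*}\le C:=12\Lambda/\kappa\le T\min\{1,\beta\}$$
rounds and resources, so none of them is cut off. By (6) and (7), each of these runs has
$$\mathbb E(\kappa(q_i)-\kappa)^2\le KD/C_i=K\kappa_i\Lambda/T.$$

Let $\mathcal A$ be the event that step 1 stops at an index $i\le i^*$ with $\kappa_i<2\kappa$. Stopping earlier requires an estimation error of at least $\kappa_i/2$ at an index with $\kappa_i\ge2\kappa$. Passing $i^*$ requires an error of at least $\kappa/2$. Chebyshev's inequality gives
$$\mathbb P(\mathcal A^c)\le\frac{K\Lambda}{T}\Big(\sum_{i:\,\kappa_i\ge2\kappa}\frac1{\kappa_i}+\frac{\kappa_{i^*}}{\kappa^2}\Big)\le\frac{K\Lambda}{T\kappa}.$$

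On $\mathcal A$ we have $\kappa/4<\kappa_i<2\kappa$. Thus $p\in\mathcal Q$, $2\underline\lambda\le\lambda_p$, and (15) applies to every $\lambda\in I$. Step 2 uses fresh samples, so (7) holds conditionally on step 1. On $\mathcal A$, the conditional mean of $\bar\Delta$ is therefore at most $K\kappa_i\Lambda/(T\underline\lambda)\le K\Lambda/T$. Since $\Omega\le K\kappa$, every term of (12) is at most $K\Lambda$. This proves (c). □

**Remark 1.** If $p\in\mathcal P(\lambda_*)$ is known, take $q=p$ and $C=0$ in (12). The regret is then $O(\sqrt T)$, with or without convexity. The larger lower bounds of the next section are therefore caused by not knowing $p$.

**Remark 2.** Suppose $M$ noiseless training samples are available for free. Their empirical distribution $q$ has $\mathbb E\|q-p\|_*^2\le K/M$. Under (C) and for $p\in\mathcal P(\lambda_*)$, (12) gives excess error $O(1/M+1/\sqrt T)$ per sample against all rules. Theorem 2 of Richman and Mannor gives order $M^{-1/2}$ within a fixed radial basis class, and assumes that the posterior loss is known.

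## 4. The Cost of an Unknown Data Distribution

Neither rate in Theorem 1 can be improved by more than a constant.

**Theorem 2.** Let $T$ be large enough.

**(a)** In the example, suppose the decision boundary meets the interior of $\chi$. Then every admissible policy has $\mathrm{Reg}(p)\ge c\sqrt{T\log T\log\log T}$ for some $p$.

**(b)** There is a model satisfying (A1) and (A2), with $G$ convex and nonincreasing in $r$, in which every admissible policy has $\mathrm{Reg}(p)\ge cT^{2/3}(\log T\log\log T)^{1/3}$ for some $p$.

In both cases $p$ can be taken in $\mathcal P(\lambda_*)$, for a $\lambda_*>0$ independent of $T$.

*Proof.* Part 1 builds two distributions. Part 2 shows that telling them apart is expensive. Parts 3 and 4 show, for (a) and (b) respectively, that confusing them is also expensive.

**Part 1** For (a), we use distributions on a segment normal to the boundary. The measurement components orthogonal to $w$ are then pure noise, which a policy or rule could simulate. So we may assume $d=1$, $s(x)=x$, and that $[-x_1,x_1]$ lies in the interior of $\chi$ for a fixed $x_1>0$.

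For (b), take $\chi=[-1,1]$, $s(x)=x$, $\delta(r)\sim N(0,1/r)$, $\beta=1/4$ and
$$G(x,r)=\tfrac12-\min\{r,1\}\,\psi(x),\qquad\psi(x)=\Phi(|x|)-\tfrac12.$$
Let $Z\in\{0,1\}$, where $k(1|x)$ is smooth, equals 0 for $x\le0.1$, and equals 1 for $x\ge0.2$. This model satisfies (A1) and (A2).

Let $m=\lfloor\frac1{10}\log_2T\rfloor$ and $\ell_j=2^{-j}T^{-1/10}$ for $1\le j\le m$. Let $\nu_j$ be uniform on $\{0,\pm\ell_j,\pm2\ell_j\}$, and put
$$\tau_j=\ell_j^{-1}\big(-[-2\ell_j]+4[-\ell_j]-6[0]+4[\ell_j]-[2\ell_j]\big).$$
Let $\nu=\frac1m\sum_j\nu_j$ and $\tau=\frac1m\sum_j\tau_j$. For a distribution $p_0$ and a number $0<\theta\le(D/T)^{1/4}$, both chosen later, set
$$p_\pm=\tfrac12p_0+\tfrac12\nu\pm\theta\tau.$$
We have $|\tau_j|\le30\nu_j/\ell_j$ and $\ell_j\ge T^{-1/5}$, so $\theta|\tau|\le\nu/4$ for large $T$. Hence $p_\pm$ are distributions, $p_\pm\ge\nu/4$, and $p_+\le3p_-$.

Each $\tau_j$ annihilates affine functions and satisfies $\tau_j(|x|)=4$ and $|\tau_j|(x^2)=16\ell_j$. So, uniformly over functions $f$ in a bounded subset of $C^2$ near 0,
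$$\tau(f)=o(1),\qquad\tau(|x|f)=4f(0)+o(1).\tag{16}$$

**Part 2** Let $P_\pm$ be the laws of the whole interaction under $p_\pm$, and let $f_\pm$ be the densities of $Z$. We claim that
$$\mathrm{KL}(P_+\|P_-)\le K+\frac{K\theta^2}{D}\,\mathbb E_+\sum_tr_t\mathbf 1\{r_t>\log^2T\}.\tag{17}$$

Consider model (a) first, and condition on the past. Put $u=\sqrt{r_t}$, and multiply the paid measurement by $u$ to get $v\sim N(uX_t,1)$. When $u=0$, let $v$ be an independent standard normal. The likelihood of $X_t=x$ relative to $X_t=0$ is
$$e_x=\exp\Big(\frac{zx-x^2/2}{\sigma^2}+uvx-\frac{u^2x^2}2\Big).$$
Below, $\tau(e)$ and $\nu(e)$ denote integrals over $x$.

Bound the KL divergence of this round by its $\chi^2$ divergence. Since $p_+\le3p_-$, the region $|z|>\log T$ contributes at most $4\,\mathbb P_-(|Z|>\log T)\le1/T$. Elsewhere use $p_-\ge\nu/4$ and $k(z|0)\le20f_+(z)$. The remaining contribution is at most
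$$K\theta^2\,\mathbb E_+\big[A^2\,\mathbf 1\{|Z_t|\le\log T\}\ \big|\ \text{past}\big],\qquad A^2=A(z,u)^2=\int\frac{\tau(e)^2}{\nu(e)}\,\phi(v)\,dv.$$
Define $A_j$ in the same way, with $\tau_j$ in place of $\tau$. Then $A\le\frac1m\sum_jA_j$. For $|z|\le\log T$ we bound $A_j$ in two ways.

First, $|\tau_j(e)|\le30\nu_j(e)/\ell_j$ and $\nu(e)\ge\nu_j(e)/m$. Also $\int e_x\phi\,dv\le K$ on the support of $\nu$. Therefore
$$A_j\le K\sqrt m/\ell_j.\tag{18}$$

Second, $\nu(e)\ge1/5$ because $e_0=1$. The quantity $-\ell_j\tau_j(e)$ is a fourth difference with step $\ell_j$, so
$$A_j\le K\ell_j^3\sup_{|x|\le2\ell_j}\|\partial_x^4e_x\|_{L^2(\phi)}.$$
For complex $x$, a Gaussian integral gives
$$\|e_x\|_{L^2(\phi)}=\big|e^{(zx-x^2/2)/\sigma^2}\big|\,e^{u^2|x|^2/2}.$$
Put $y=\max\{u,\log T\}$. For $|x|\le2\ell_j+1/y$, the first factor is at most $K$ and the second is at most $e^{4y^2\ell_j^2+1}$. Cauchy's formula on circles of radius $1/y$ yields
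$$A_j\le K\ell_j^3y^4e^{4y^2\ell_j^2}.\tag{19}$$

Use (18) when $y\ell_j\ge\frac14\sqrt{\log m}$, and (19) otherwise. Both sums are dominated by geometric series, so
$$\sum_jA_j\le Ky\Big(\sqrt{m/\log m}+m^{1/4}(\log m)^{3/2}\Big).$$
It follows that $A^2\le Ky^2/(m\log m)\le Ky^2/D$. If $u>\log T$, then $y^2=r_t$. If $u\le\log T$, then (19) alone gives
$$\theta^2A^2\le K(D/T)^{1/2}\,T^{-3/5}\log^8T\le1/T.$$
The chain rule for KL divergence now proves (17).

In model (b), the outcome $z=1$ contributes nothing, because $k(1|\cdot)$ vanishes on the support of $\tau$. For $z=0$ we have $k(0|\cdot)=1$ on the support of $\nu$. The same calculation applies with $1/\sigma^2$ replaced by 0, so (17) holds in this model too.

Write $\lambda_\pm=\lambda_{p_\pm}$. Parts 3 and 4 verify that $\lambda_\pm\ge\lambda_*$ for a fixed $\lambda_*>0$. With $H_{p_\pm}$ taken at the price $\lambda_\pm$, put
$$\gamma_\pm(z,r)=\frac{H_{p_\pm}(z,r)-\min_{r'}H_{p_\pm}(z,r')}{f_\pm(z)}\ge\max\{0,\ \lambda_*r-1\}.$$
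By (2), $\int\min_{r'}H_{p_\pm}(z,r')\,\mu(dz)\ge V_{p_\pm}+\lambda_\pm\beta$. Admissibility then gives
$$\mathrm{Reg}(p_\pm)\ge\mathbb E_\pm\sum_t\gamma_\pm(Z_t,r_t).\tag{20}$$
For large $T$ and $r>\log^2T$ we have $\gamma_+(z,r)\ge\lambda_*r/2$. So (17) and (20) imply
$$\mathrm{KL}(P_+\|P_-)\le K+K\theta^2\,\mathrm{Reg}(p_+)/D.$$
The Bretagnolle–Huber inequality states that $\int\min\{dP_+,dP_-\}\ge\frac12e^{-\mathrm{KL}(P_+\|P_-)}$ (Tsybakov, 2009, Lemma 2.6). Consequently,
$$\mathrm{Reg}(p_+)\ge D/\theta^2\qquad\text{or}\qquad\int\min\{dP_+,dP_-\}\ge c.\tag{21}$$

**Part 3** For (a), take $p_0=[x_1]$ and $\theta=(D/T)^{1/4}$. By (13), $\lambda_\pm\ge\lambda_*:=c_1x_1/2$. Also $\lambda_\pm\le1/\beta$. The first alternative in (21) is the desired bound, so assume the second.

Let $u_\pm(z)=r_{p_\pm,\lambda_\pm}(z)^{1/2}\le\lambda_*^{-1/2}$ and
$$F_\pm(z,u)=\int|x|\,\phi(xu)\,k(z|x)\,p_\pm(dx).$$
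Since $F_\pm(z,0)>0$, the minimizers are positive, and (14) reads
$$F_\pm(z,u_\pm)=2\lambda_\pm u_\pm f_\pm(z).$$
On any fixed bounded set of $z$, the quantities $F_\pm$, $f_\pm$ and $u_\pm$ lie between positive constants. Uniformly on such a set and for $u\le\lambda_*^{-1/2}$, the definition of $p_\pm$ and (16) give
$$F_+-F_-=8\theta\phi(0)k(z|0)+o(\theta),\qquad f_+-f_-=o(\theta),$$
$$F_-=\tfrac12x_1\phi(x_1u)k(z|x_1)+o(1).$$
Take logarithms in the two optimality equations and subtract. Since $F_-$ is Lipschitz in $u$, we get
$$\log\frac{\lambda_+}{\lambda_-}=\theta W(z)+O\big(|u_+(z)-u_-(z)|\big)+o(\theta),\qquad W(z)=\frac{16\,\phi(0)\,k(z|0)}{x_1\,\phi(x_1u_+(z))\,k(z|x_1)}.$$

For all $z$, the factor $\phi(x_1u_+(z))$ lies between positive constants. The ratio $k(z|0)/k(z|x_1)$ decreases from $\infty$ to 0. Hence there are two unit intervals, independent of $T$, with $W\ge3$ on one and $W\le1$ on the other. The number $\log(\lambda_+/\lambda_-)$ does not depend on $z$, so it differs from $\theta W(z)$ by at least $\theta$ throughout one of them. On that interval, $|u_+-u_-|\ge c\theta$.

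Convexity of $G(x,u^2)$ in $u$ gives $\gamma_\pm(z,u^2)\ge\lambda_*(u-u_\pm(z))^2$. Thus $\gamma_++\gamma_-\ge c\theta^2$ on the interval, whatever the policy spends. Also $f_\pm\ge c$ there, and $Z_t$ is independent of the past. The two laws of the past have overlap at least $c$, by (21). Summing (20) over both signs gives
$$\mathrm{Reg}(p_+)+\mathrm{Reg}(p_-)\ge cT\theta^2=c\sqrt{TD}.$$

**Part 4** For (b), take $\theta=(D/T)^{1/3}$ and $p_0=\frac12[-1]+\frac12[x_2]$, where $x_2>0$ solves
$$\psi(x_2)=b:=\tfrac13\psi(1)+\tfrac23\nu(\psi).$$
We have $b\to\psi(1)/3\approx0.114$, while $\psi(0.2)\approx0.079$. So $x_2\in(0.2,1)$ for large $T$.

Under both distributions $\mathbb P(Z=1)=1/4=\beta$. The mean of $\psi(X)$ is $b$ given $Z=1$, and $b\pm\varepsilon$ given $Z=0$, where $\varepsilon=\frac43\theta\,\tau(\psi)$. By (16), $c\theta\le\varepsilon\le K\theta$.

The best rule spends the whole budget on the group with the larger mean, at most one unit per sample. Therefore
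$$V_{p_+}=\tfrac12-\beta(b+\varepsilon),\qquad V_{p_-}=\tfrac12-\beta b.$$
The prices $b+\varepsilon$ and $b$ satisfy (2) for $p_+$ and $p_-$ respectively, so $\lambda_\pm\ge\lambda_*:=0.1$.

Let $S_i=\sum_t\min\{r_t,1\}\mathbf 1\{Z_t=i\}$. Since $S_0+S_1\le\beta T$,
$$\mathrm{Reg}(p_+)=\mathbb E_+\big[(b+\varepsilon)(\beta T-S_0)-bS_1\big]\ge\varepsilon\,\mathbb E_+[\beta T-S_0],$$
$$\mathrm{Reg}(p_-)=\mathbb E_-\big[b(\beta T-S_1)-(b-\varepsilon)S_0\big]\ge\varepsilon\,\mathbb E_-[S_0].$$
Their sum is at least $\varepsilon\beta T\int\min\{dP_+,dP_-\}$. Both alternatives in (21) now give regret at least $cT^{2/3}D^{1/3}$ under one of the two distributions. □

**Remark 3.** Theorem 2(a) also holds over distributions with a density. Fix $T$ and the policy, and convolve $p_\pm$ with the uniform law on a shrinking ball. Since $r_t\le\beta T$, the laws of the observations converge in total variation and the expected errors converge. The benchmark (1) is upper semicontinuous along this limit, because it is approached by bounded, strictly feasible rules. The lower bound thus persists with $c$ halved.

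## 5. Conclusion

The optimal dynamic sensing rule can be learned from the measurements it pays for, and Theorems 1 and 2 determine the cost up to constants. The factor $\log T$ counts the scales at which data can accumulate near the decision boundary. The factor $\log\log T$ is the extra precision needed to separate one scale from the mass at the others.

Two questions remain open:

- The lower bound uses the fact that precision is fixed before the paid measurement is seen. Allowing a sample to be refined repeatedly changes both the benchmark and the cost of learning.
- Our constants depend on the dimension, and we have not analyzed the computational cost of the projection in Part 1 of Theorem 1. It would be useful to attain the same rates efficiently in high dimension.
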